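# Theory of Agreement-on-the-Line Beyond Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the in-distribution (ID) and out-of-distribution (OOD) accuracies of a set of models fall on a line, their pairwise agreements tend to fall on the same line. We give a reason that does not depend on the input distributions: expected agreement is an affine combination of expected accuracies, with the same weights ID and OOD. We first prove this for binary linear classifiers formed by adding Gaussian noise of varying scale to a reference classifier. If the reference labels both distributions correctly, then for every line on the untransformed scale, the worst agreement residual is between one and three times the worst accuracy residual. Both constants are sharp, and an explicit additive term covers arbitrary labels. For a class of smooth label-noise curves that the shift preserves, accuracy residuals bound agreement residuals up to a constant if and only if the curve has no nonzero root in a complex sector. Probit and logistic noise satisfy this criterion. With a correct reference, we also obtain a one-sided guarantee for probit lines of slope at most one and nonpositive bias. Finally, accuracy-on-the-line implies agreement-on-the-line for any learning algorithm, provided its voting ensembles lie on the untransformed line and the reliability of its consensus meets a stated condition.

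## 1 INTRODUCTION

Measuring accuracy after a distribution shift requires new labels, while measuring how often two models agree does not. On many benchmarks the second measurement predicts the first. ID and OOD accuracies follow a linear trend, called "accuracy-on-the-line" (Miller et al., 2021). ID and OOD agreements then follow a trend with nearly the same slope and bias, called "agreement-on-the-line" (Baek et al., 2022). When one trend is weak, so is the other.

Baek et al. (2025) asked why the two trends occur together. They introduced the *convex collection*, which interpolates between random vectors and an optimal linear classifier, and studied it on Gaussian data. They located numerically the model pairs whose agreement is close to the accuracy line. In the other direction, they bounded from below one of three terms in the agreement residual. These results leave open whether either trend forces the other, and whether Gaussian data plays any role.

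We show that the coupling can come from the model collection itself. The chance that two members both contradict the reference classifier at an input equals half the chance that one stronger member does. This stronger member is drawn from a fixed law that does not involve the input. When the reference is correct, agreement is therefore the sum of two accuracies minus an average of accuracies, on every distribution at once. The weights sum to one, so they preserve the slope and the bias of any line.

Our results concern expectations over the random draws of the models, and lines on the untransformed scale, unless we say otherwise.

- In §4, we compare the two residuals for Gaussian convex collections on arbitrary inputs. With a correct reference classifier, $\mathrm R_{\rm Acc}\le \mathrm R_{\rm Agr}\le 3\mathrm R_{\rm Acc}$, and both constants are sharp. For arbitrary labels we identify the one additional term. We also treat probit lines under a correct reference, and bound the fluctuations of individual model pairs.
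- In §5, we allow smooth label noise whose dependence on the margin is unchanged by the shift. Within an explicit class of such noise curves, we characterize when accuracy residuals control agreement residuals, and find the order of the best constant. This covers randomly initialized least-squares gradient descent with a Gaussian teacher.
- In §6, we derive agreement-on-the-line for arbitrary learning algorithms whose voting ensembles lie on the accuracy line. For two classes we assume that the shift preserves the reliability of a vote. For any number of classes we give an explicit correction, which vanishes when the most likely prediction is correct.

## 2 RELATED WORKS

**Accuracy-on-the-Line** Miller et al. (2021) documented the phenomenon and derived probit-linear trends for Gaussian mixtures. Tripuraneni et al. (2021) and LeJeune et al. (2024) related ID and OOD risks in high-dimensional limits. Mania and Sra (2020) worked, as we do, with general distributions on the untransformed scale. They explained collinear accuracies through similarity between models. We take the accuracy trend as given and ask what it implies about agreement, and conversely.

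**Agreement-on-the-Line** Besides Baek et al. (2025), the closest work is Lee et al. (2023). For ridgeless random features regression on Gaussian inputs, they proved that the two lines can share a slope, while their intercepts may differ. Agreement equals accuracy when an ensemble is calibrated (Nakkiran and Bansal, 2020; Jiang et al., 2022). Our results allow the two to differ, and the binary calibrated case is one instance of §6. Saxena et al. (2024) found empirically that the phenomenon depends on diversity from random initialization.

**Ensembles and Product Formulas** Abe et al. (2022) observed that probability-averaging ensembles lie on the accuracy line of single networks, which motivates the hypothesis of §6. Diversity has been related to ensemble error by decompositions (Krogh and Vedelsby, 1995; Brown and Kuncheva, 2010) and by inequalities (Theisen et al., 2023; Kim et al., 2024). Our identities instead combine the accuracies of ensembles of all sizes.

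That a product of two complementary error functions is a mixture of such functions is known. It is an instance of the Kucharczak convolution in Urbanik's theory (Jasiulis-Gołdyn et al., 2019, Example 4.6). We derive the case we need. Our invertibility argument in Appendix A.3 follows Gelfand's proof of Wiener's lemma.

## 3 PRELIMINARIES

### 3.1 Notations

For $v>0$ and $t\ge0$, let $g_t(v)=\operatorname{erf}(tv)$ and $e_t(v)=1-g_t(v)$. Set $g_\infty=1$. The standard normal CDF is $\Phi$. For a signed or complex measure $\nu$, we write $|\nu|$ for its variation and $\|\nu\|$ for the total mass of $|\nu|$.

### 3.2 Data

The ID and OOD distributions $D$ and $D'$ are probability distributions on $\mathbb R^d\times\{-1,1\}$. The input $\boldsymbol x$ may be any fixed representation of the raw data. We assume no parametric form, no moment bounds and no overlap.

### 3.3 Model Collection

Fix a reference classifier $\boldsymbol w^\star$ and a positive semidefinite matrix $\Gamma$. A model of *skill* $t>0$ predicts $\operatorname{sign}\langle\boldsymbol w,\boldsymbol x\rangle$, where
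$$\boldsymbol w=t\boldsymbol w^\star+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\Gamma).$$
Different models use independent noise. We call this family the *Gaussian convex collection*.

When $(d-1)\Gamma$ is the projection orthogonal to a unit vector $\boldsymbol w^\star$, each normalized draw has the form $a\boldsymbol w^\star+b\,\boldsymbol\epsilon/\|\boldsymbol\epsilon\|$ used by Baek et al. (2025). The only difference is that the ratio $a/b=t/\|\boldsymbol\epsilon\|$ is random, and concentrates at $t$ as $d$ grows.

The *margin* of an input is
$$u(\boldsymbol x)=\frac{\langle\boldsymbol w^\star,\boldsymbol x\rangle}{\sqrt{2\boldsymbol x^\top\Gamma\boldsymbol x}},\qquad V=|u(\boldsymbol x)|.$$
We assume that $0<V<\infty$ almost surely. For claims of sharpness or impossibility, we also assume that $|u|$ takes every positive value on $\mathbb R^d$. This holds for the projection above when $d\ge2$.

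**Connection to Trained Models** After any number of steps on the squared loss, gradient descent maps its initialization $\boldsymbol w_0$ to $\boldsymbol w^\star+A\boldsymbol w_0$. Here $A$ is a fixed matrix and $\boldsymbol w^\star$ is the model trained from zero. With $\boldsymbol w_0\sim\mathcal N(0,t^{-2}I)$, the trained classifier is exactly a model of skill $t$, with $\Gamma=AA^\top$.

### 3.4 Expected Accuracy and Agreement

A model of skill $t$ has mean prediction $\operatorname{erf}(t\,u(\boldsymbol x))$. Define the *reliability curve* of $D$ by
$$c_D(v)=\mathbb E_D[\,y\operatorname{sign}u(\boldsymbol x)\mid V=v\,].$$
Averaging over the data and the model draws gives
$$\mathrm{Acc}_D(t)=\tfrac12+\tfrac12\mathbb E_D[c_D(V)g_t(V)],\qquad \mathrm{Agr}_D(s,t)=\tfrac12+\tfrac12\mathbb E_D[g_s(V)g_t(V)].\tag{1}$$
We say that $\boldsymbol w^\star$ is *correct* on $D$ if $y=\operatorname{sign}u(\boldsymbol x)$ almost surely. In general, define the *systematic error*
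$$\mathrm{Sys}_D(t)=\mathbb E_D\big[g_t(V)\,\mathbf 1\{y\ne\operatorname{sign}u(\boldsymbol x)\}\big].$$
It lies between zero and the error rate of $\boldsymbol w^\star$, and it satisfies
$$\mathrm{Acc}_D(t)+\mathrm{Sys}_D(t)=\tfrac12+\tfrac12\mathbb E_D\,g_t(V).\tag{2}$$

### 3.5 Accuracy and Agreement on the Line

For a slope $m$ and a bias $b$, the signed residuals are
$$\begin{aligned}
\tilde{\mathrm R}_{\rm Acc}(t)&=\mathrm{Acc}_{D'}(t)-m\,\mathrm{Acc}_D(t)-b,\\
\tilde{\mathrm R}_{\rm Agr}(s,t)&=\mathrm{Agr}_{D'}(s,t)-m\,\mathrm{Agr}_D(s,t)-b,\\
\tilde{\mathrm R}_{\rm Sys}(t)&=\mathrm{Sys}_{D'}(t)-m\,\mathrm{Sys}_D(t).
\end{aligned}$$
Given a minimum skill $T>0$, let $\mathrm R_{\rm Acc}$, $\mathrm R_{\rm Agr}$ and $\mathrm R_{\rm Sys}$ be the suprema of their absolute values over skills at least $T$. Accuracy and agreement are measured against the same line.

## 4 AGREEMENT-ON-THE-LINE FOR ARBITRARY INPUTS

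### 4.1 Agreement as an Affine Combination of Accuracies

For $s,t>0$, let $L_{s,t}\ge\sqrt{s^2+t^2}$ be a random skill with
$$\Pr(L_{s,t}>r)=\frac2\pi\arcsin\frac{st}{\sqrt{(r^2-s^2)(r^2-t^2)}},\qquad r\ge\sqrt{s^2+t^2}.\tag{3}$$
This law has a density. Let $M\ge1$ be the product of $N$ independent copies of $L_{1,1}$, where $N$ is independent of them and $\Pr(N=n)=2^{-n-1}$ for $n\ge0$.

**Lemma 4.1** *For all $s,t>0$, the following identities hold pointwise on $(0,\infty)$:*
$$e_se_t=\mathbb E\,e_{L_{s,t}},\qquad g_sg_t=g_s+g_t-\mathbb E\,g_{L_{s,t}},\qquad g_t=\mathbb E\,g_{tM}^2.$$

See Appendix A.1 for the proof. By (1), every distribution on which $\boldsymbol w^\star$ is correct satisfies
$$\mathrm{Agr}_D(s,t)=\mathrm{Acc}_D(s)+\mathrm{Acc}_D(t)-\mathbb E\,\mathrm{Acc}_D(L_{s,t}),\tag{4}$$
$$\mathrm{Acc}_D(t)=\mathbb E\,\mathrm{Agr}_D(tM,tM).\tag{5}$$

### 4.2 Two-Sided Comparison of the Residuals

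**Theorem 4.2** *For every Gaussian convex collection, all $D,D'$, every line $(m,b)$ and every $T>0$,*
$$|\mathrm R_{\rm Acc}-\mathrm R_{\rm Sys}|\ \le\ \mathrm R_{\rm Agr}\ \le\ 3\,(\mathrm R_{\rm Acc}+\mathrm R_{\rm Sys}).$$
*The lower bound holds even if $\mathrm R_{\rm Agr}$ is restricted to pairs of equal skill. If $\boldsymbol w^\star$ is correct on $D$ and $D'$, then*
$$\mathrm R_{\rm Acc}\le\mathrm R_{\rm Agr}\le3\,\mathrm R_{\rm Acc},$$
*and neither constant can be improved.*

**Proof** Let $q=\tilde{\mathrm R}_{\rm Acc}+\tilde{\mathrm R}_{\rm Sys}$. By (1), (2) and Lemma 4.1, identities (4) and (5) hold on every distribution with $\mathrm{Acc}+\mathrm{Sys}$ in place of $\mathrm{Acc}$. The weights in each identity sum to one, so
$$\tilde{\mathrm R}_{\rm Agr}(s,t)=q(s)+q(t)-\mathbb E\,q(L_{s,t}),\qquad q(t)=\mathbb E\,\tilde{\mathrm R}_{\rm Agr}(tM,tM).\tag{6}$$
For $s,t\ge T$, every skill in (6) is at least $T$. Hence
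$$\sup_{t\ge T}|q(t)|\le\mathrm R_{\rm Agr}\le3\sup_{t\ge T}|q(t)|,$$
and the triangle inequality gives the stated bounds. The constant $1$ is attained by $D=D'$, $m=1$ and $b\ne0$. Appendix A.4 shows that $3$ is optimal. ∎

For arbitrary labels, the theorem concerns three properties: accuracy lies on the line, agreement lies on the line, and the shift multiplies systematic error by the slope. Any two of them imply the third.

The theorem uses all skills above $T$. With a correct reference, a line that fits all of them must pass near $(1,1)$. Equation (6) also applies to a line that fits only a bounded range $[T,T']$. If $T\le s\le t\le T'/5$, then (3) gives weight at most $1/24$ to the skills above $T'$.

### 4.3 Probit Lines

Empirical studies usually apply $\Phi^{-1}$ to both axes. On the untransformed scale, a probit line is the curve
$$\psi(a)=\Phi\big(m\Phi^{-1}(a)+b\big).$$

**Theorem 4.3** *Suppose that $\boldsymbol w^\star$ is correct on $D$ and $D'$, that $0<m\le1$, and that $b\le0$. Write $a_t=\mathrm{Acc}_D(t)$.*

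*(a) If $\mathrm{Agr}_{D'}(t,t)\ge\psi(\mathrm{Agr}_D(t,t))$ for all $t\ge T$, then $\mathrm{Acc}_{D'}(t)\ge\psi(a_t)$ for all $t\ge T$.*

*(b) Suppose that $\mathrm{Acc}_{D'}(t)=\psi(a_t)$ for all $t\ge T$. Then for $T\le s\le t$ and $A=\mathrm{Agr}_D(s,t)$,*
$$\psi(a_s)-(a_s-A)\,\frac{1-\psi(a_t)}{1-a_t}\ \le\ \mathrm{Agr}_{D'}(s,t)\ \le\ \psi(A).$$
*The upper bound is strict unless $(m,b)=(1,0)$. If the hypothesis holds only to within $\varepsilon$, both bounds hold to within $3\varepsilon$.*

See Appendix A.2 for the proof.

Part (a) can be applied with any smaller $b$. It follows that no accuracy falls further below the line, in probit units, than the worst agreement does. In this setting, agreement cannot over-promise.

Part (b) shows that the two trends cannot share a nontrivial probit line of this kind exactly, and it bounds the gap. For example, take $m=0.9$, $b=0$ and two models of equal skill, with ID accuracy $0.90$ and ID agreement $0.86$. Their probit agreement residual lies between $-0.04$ and $0$, whatever the input distributions.

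### 4.4 Individual Model Pairs

Let $\hat{\boldsymbol x}=\Gamma^{1/2}\boldsymbol x/\|\Gamma^{1/2}\boldsymbol x\|$. The matrix $\mathbb E_D[\hat{\boldsymbol x}\hat{\boldsymbol x}^\top]$ has trace one. Let $\lambda_D$ be its largest eigenvalue.

**Proposition 4.4** *On any $D$, the accuracy of one drawn model and the agreement of one drawn pair each have variance at most $\lambda_D/4$.*

See Appendix A.6 for the proof. The residual of an individual pair therefore has standard deviation at most $(\sqrt{\lambda_{D'}}+|m|\sqrt{\lambda_D})/2$. Baek et al. (2025) observed scattered agreements on the CIFAR-10C shifts with fast-decaying spectra. In our collections, large scatter requires a dominant direction, with no Gaussian assumption on the data.

### 4.5 Practical Takeaways

**Mismatched Lines** Suppose accuracy lies exactly on a line. By (6), the departure of agreement from that line is an explicit linear function of $\tilde{\mathrm R}_{\rm Sys}$. It is caused entirely by inputs on which the reference classifier is wrong.

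**Choice of Statistic** Accuracy-on-the-line does not control every unlabeled statistic in this way. For the fraction of inputs whose margin exceeds a fixed positive threshold, no finite constant can replace $3$ (Appendix A.4).

## 5 JOINT OCCURRENCE UNDER LABEL NOISE

The term $\mathrm R_{\rm Sys}$ can be large when labels are noisy. We now remove it for shifts that preserve the reliability curve, meaning $c_D=c_{D'}=c$. The input distributions remain arbitrary.

Call a curve $c$ with $|c|\le1$ *admissible* if
$$c(v)=\int_{(0,\infty)}g_r(v)\,\mu(dr)$$
for a finite signed measure $\mu$ of total mass one with $\int r\,d|\mu|<\infty$ and $\int r\,d\mu>0$.

For example, let $y=\operatorname{sign}(u(\boldsymbol x)+\eta)$, where $\eta$ is an independent scale mixture of centered Gaussians with bounded density. Then $c$ is admissible with $\mu\ge0$. This includes Gaussian, logistic, Laplace and Student noise (Andrews and Mallows, 1974).

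The integral extends $c$ continuously to the sector
$$\mathbb S=\{z\in\mathbb C:|\operatorname{Im}z|\le\operatorname{Re}z\},$$
as shown in Appendix A.3. Let $\kappa_c(s,t)\in[0,\infty]$ be the smallest constant such that
$$|\tilde{\mathrm R}_{\rm Agr}(s,t)|\le\kappa_c(s,t)\,\sup_{r>0}|\tilde{\mathrm R}_{\rm Acc}(r)|$$
for all lines and all $D,D'$ with reliability curve $c$. It is infinite if no finite constant works.

**Theorem 5.1** *Let $c$ be admissible.*

*(a) Suppose that $c$ has no zero in $\mathbb S\setminus\{0\}$, which is always the case when $\mu\ge0$. Then for $0<s\le t$ there is a signed measure $\nu_{s,t}$ on $(0,\infty)$, of total mass one, such that*
$$\mathrm{Agr}_D(s,t)=\int\mathrm{Acc}_D(r)\,\nu_{s,t}(dr)$$
*for every $D$ with reliability curve $c$. For a constant $C$ that depends only on $c$,*
$$C^{-1}(1+s)\le\kappa_c(s,t)=\|\nu_{s,t}\|\le C(1+s).$$
*Moreover, $|\nu_{s,t}|((0,T))\le(1+\|\nu_{s,t}\|)\,|\mu|((0,T))$ for $T\le s$.*

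*(b) If $c$ has a zero in $\mathbb S\setminus\{0\}$, then $\kappa_c(s,t)=\infty$ for all $s,t>0$.*

*(c) In either case, $\mathrm{Acc}_D(t)=\int\mathrm{Agr}_D(t,r)\,\mu(dr)$ for every $D$ with reliability curve $c$. Hence, for two such distributions,*
$$|\tilde{\mathrm R}_{\rm Acc}(t)|\le\|\mu\|\sup_{r>0}|\tilde{\mathrm R}_{\rm Agr}(t,r)|.$$

See Appendix A.5 for the proof. In view of (1), the task is to write $g_sg_t/c$ as a combination of the functions $g_r$ with bounded total weight. Lemma 4.1 makes such combinations a Banach algebra, and we determine its invertible elements.

Case (b) can occur even when $c$ is positive on $(0,\infty)$. An example is $c(v)=v(v^2-2v+2)/(1+v)^3$, which vanishes at $1+i$.

In case (a), the order of $\kappa_c$ depends only on the noisier model of the pair. The guarantee is uniform as long as one model has bounded skill. It necessarily degrades when both become nearly deterministic. This agrees with the role of random initialization reported by Saxena et al. (2024).

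### 5.1 Gradient Descent with a Random Teacher

In the following standard setting, the reliability curve is preserved automatically. Draw a teacher $\boldsymbol\theta\sim\mathcal N(0,I)$. Fix any training inputs $\boldsymbol x_i$, with targets $\langle\boldsymbol\theta,\boldsymbol x_i\rangle$. Run gradient descent on the squared loss to convergence from $\mathcal N(0,t^{-2}I)$.

Test inputs come from any two distributions that are independent of $\boldsymbol\theta$ and satisfy the margin assumption of §3.3. Their labels are $\operatorname{sign}\langle\boldsymbol\theta,\boldsymbol x\rangle$. Accuracy is averaged over the initialization and over $\boldsymbol\theta$ given the training set.

**Corollary 5.2** *There is a universal constant $C_0$ such that, in this setting, for every line and every $0<T\le1$,*
$$\mathrm R_{\rm Acc}\ \le\ \sup_{T\le s\le1,\ t\ge T}|\tilde{\mathrm R}_{\rm Agr}(s,t)|\ \le\ C_0\,\mathrm R_{\rm Acc}.$$

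**Proof** Let $P$ project onto the span of the training inputs. Gradient descent returns $P\boldsymbol\theta+(I-P)\boldsymbol w_0$. These models form the collection with $\boldsymbol w^\star=P\boldsymbol\theta$ and $\Gamma=I-P$. Given the training set, $\boldsymbol\theta$ is itself a model of skill $1$. Hence $c=g_1$ and $\mu=\delta_1$ on every input distribution. Theorem 5.1(c) gives $\mathrm{Acc}_D(t)=\mathrm{Agr}_D(1,t)$, and so the left inequality. Theorem 5.1(a) gives the right one, because $|\mu|((0,T))=0$. ∎

The constant does not depend on the dimension, the training set, the shift, or the error of the best model.

## 6 ARBITRARY LEARNING ALGORITHMS

The argument above needs stronger models built from the same source of randomness. For a general algorithm, voting supplies them. In this section, $f$ is the output of any randomized learning algorithm on any input space. We write $\mathrm{Acc}_D$ for its expected accuracy and $\mathrm{Agr}_D$ for the expected agreement of two independent runs. A randomized classifier is *within $\varepsilon$ of the line* if the residual of its expected accuracy is at most $\varepsilon$ in absolute value.

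### 6.1 Two Classes

Let $\gamma(\boldsymbol x)=\mathbb Ef(\boldsymbol x)$ and $V=|\gamma(\boldsymbol x)|$. The reliability curve is now $c_D(v)=\mathbb E_D[y\operatorname{sign}\gamma(\boldsymbol x)\mid V=v]$.

**Theorem 6.1** *Suppose that $c_D=c_{D'}=c$, and that the majority vote of $2k+1$ independent runs is within $\varepsilon$ of the line for every $k\ge0$. Let $h(v)=1-\sum_{j\ge1}h_j(1-v)^j$ be any polynomial with $h(0)=0$. Then*
$$|\tilde{\mathrm R}_{\rm Agr}|\le\varepsilon\sum_j|h_j|+\frac{1+|m|}{2}\sup_{0<v\le1}\big|v^2-c(v)h(v)\big|.$$

See Appendix A.7 for the proof. The last term vanishes in each of the following cases.

| Consensus | $c(v)$ | $h(v)$ | Bound |
|---|---|---|---|
| Calibrated | $v$ | $v$ | $\varepsilon$ |
| True log-odds twice those of the vote | $2v/(1+v^2)$ | $(v+v^3)/2$ | $4\varepsilon$ |
| Always correct | $1$ | $v^2$ | $3\varepsilon$ |

More generally, let $c$ be continuous and positive on $(0,1]$, with $c(1)=1$ and $v^2/c(v)\to0$ as $v\to0$. The Weierstrass theorem makes the last term arbitrarily small. For each such curve and each slope, the agreement residual therefore tends to zero with $\varepsilon$, uniformly over algorithms and distributions.

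### 6.2 Any Number of Classes

For a finite label set, let $\pi_k(\boldsymbol x)=\Pr(f(\boldsymbol x)=k)$. The *run-off ensemble of order $n$* first lets two independent runs nominate labels. If the labels coincide, it outputs that label. Otherwise it queries fresh runs and outputs the first nominee to receive $n$ further votes. Let $\mathrm{Acc}^{(n)}_D$ be its expected accuracy, and define
$$B_D=\mathbb E_D\sum_k\big(\pi_k(\boldsymbol x)-\pi_y(\boldsymbol x)\big)_+^2.$$

**Theorem 6.2** *For every algorithm and every distribution,*
$$\mathrm{Agr}_D=2\,\mathrm{Acc}_D-\sum_{n\ge1}\frac{\mathrm{Acc}^{(n)}_D}{n(n+1)}+B_D.\tag{7}$$
*Hence, if a single run and all run-off ensembles are within $\varepsilon$ of the line, then*
$$\big|\tilde{\mathrm R}_{\rm Agr}-(B_{D'}-mB_D)\big|\le3\varepsilon.$$

See Appendix A.8 for the proof. The term $B_D$ vanishes when the true label is almost surely a most likely prediction, a condition akin to the order-correctness of Breiman (1996).

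The theorem also handles two different algorithms. Their agreement equals $2\mathrm{Agr}^{\rm mix}-\frac12\mathrm{Agr}^{1}-\frac12\mathrm{Agr}^{2}$, where the mixture chooses one of them by a fair coin on each run. Suppose that $B$ vanishes for both algorithms on $D$ and $D'$, and hence for the mixture. If all three satisfy the hypothesis of the theorem, substituting (7) bounds the residual of the pair by $5\varepsilon$.

## 7 CONCLUSION

Under the label conditions above, expected agreement is an affine combination of expected accuracies, with weights that the shift does not change. This accounts for a common slope and a common bias. In Gaussian convex collections, accuracy is also an affine combination of agreements, so the two trends weaken together.

The theory has limits. The two-sided comparisons hold on the untransformed scale, and our probit theorem needs a correct reference. The Gaussian scale shifts of Baek et al. (2025) change the reliability curve. We cover them only through $\mathrm R_{\rm Sys}$, and we do not recover their numerical probit region. The constant $C$ in Theorem 5.1 is not explicit. Whether particular deep networks satisfy the hypotheses of §6 is an empirical question that we have not tested.

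## A APPENDIX

### A.1 PROOF OF LEMMA 4.1

We use two representations. The first is the definition of $e_s$, and the second is the formula of Craig (1991):
$$e_s(v)=\frac{2v}{\sqrt\pi}\int_s^\infty e^{-a^2v^2}da,\qquad e_t(v)=\frac2\pi\int_0^{\pi/2}e^{-t^2v^2\sec^2\theta}\,d\theta.\tag{8}$$
By the first one and Fubini's theorem, every finite complex measure $\alpha$ on $[0,\infty)$ satisfies
$$\int e_r(v)\,\alpha(dr)=\frac{2v}{\sqrt\pi}\int_0^\infty e^{-r^2v^2}\alpha([0,r])\,dr.\tag{9}$$

Multiply the two formulas in (8), and for fixed $\theta$ substitute $r^2=a^2+t^2\sec^2\theta$. This gives
$$e_s(v)e_t(v)=\frac{2v}{\sqrt\pi}\int_{\sqrt{s^2+t^2}}^\infty e^{-r^2v^2}H(r)\,dr,\qquad H(r)=\frac2\pi\int_0^{\theta_r}\frac{r\cos\theta\,d\theta}{\sqrt{r^2-t^2-r^2\sin^2\theta}},$$
where $\sin^2\theta_r=(r^2-s^2-t^2)/(r^2-s^2)$. Evaluating the integral,
$$H(r)=\frac2\pi\arcsin\frac{r\sin\theta_r}{\sqrt{r^2-t^2}}=\frac2\pi\arccos\frac{st}{\sqrt{(r^2-s^2)(r^2-t^2)}}.$$
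The last step uses $(r^2-s^2)(r^2-t^2)-r^2(r^2-s^2-t^2)=s^2t^2$. Thus $H$ is the CDF of $L_{s,t}$, and (9) proves the first identity. Substituting $e=1-g$ proves the second.

By (3), $L_{t,t}$ has the law of $tL_{1,1}$. The second identity with $s=t$ therefore reads
$$g_t=\tfrac12g_t^2+\tfrac12\mathbb E\,g_{tL_{1,1}}.$$
After $n$ iterations the remainder is at most $2^{-n}$. Letting $n\to\infty$ proves the third identity. ∎

### A.2 PROOF OF THEOREM 4.3

With $x=\Phi^{-1}(a)$, we have
$$\frac{d}{dx}\log\psi'(\Phi(x))=(1-m^2)x-mb.$$
So $\psi$ is convex on $[\frac12,1]$, and strictly convex unless $(m,b)=(1,0)$. Also $\psi(1)=1$. By (1), all accuracies and agreements lie in $(\frac12,1)$, and $a_t$ is strictly increasing in $t$.

(a) Apply (5) on $D'$, then the hypothesis, then Jensen's inequality with (5) on $D$:
$$\mathrm{Acc}_{D'}(t)\ge\mathbb E\,\psi\big(\mathrm{Agr}_D(tM,tM)\big)\ge\psi(a_t).$$

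(b) Write $L=L_{s,t}$ and $\bar a=\mathbb E\,a_L$. By (4),
$$\bar a-a_t=a_s-A>0,\qquad \mathrm{Agr}_{D'}(s,t)=\psi(a_s)+\psi(a_t)-\mathbb E\,\psi(a_L).$$
The intervals $[A,a_s]$ and $[a_t,\bar a]$ have equal length, and the second lies to the right of the first. Jensen's inequality and convexity give
$$\mathbb E\,\psi(a_L)-\psi(a_t)\ge\psi(\bar a)-\psi(a_t)\ge\psi(a_s)-\psi(A).$$
This is the upper bound, and it is strict when $\psi$ is strictly convex.

Since $a_L\in[a_t,1]$, convexity also gives
$$\psi(a_L)-\psi(a_t)\le(a_L-a_t)\frac{1-\psi(a_t)}{1-a_t}.$$
Taking expectations proves the lower bound. Finally, changing each OOD accuracy by at most $\varepsilon$ changes the right side of (4) by at most $3\varepsilon$. ∎

### A.3 A WIENER LEMMA FOR MIXTURES OF ERROR FUNCTIONS

Let $\mathcal A$ be the set of functions $F=\int e_r\,\alpha(dr)$ on $(0,\infty)$, where $\alpha$ is a finite complex measure on $[0,\infty)$. By (9) and uniqueness of Laplace transforms, $F$ determines $\alpha$. We call $\alpha$ the measure of $F$ and set $\|F\|=\|\alpha\|$.

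Put $L_{0,t}=L_{t,0}=t$. If $F$ and $G$ have measures $\alpha$ and $\beta$, then by Lemma 4.1 their product has measure
$$\iint\operatorname{law}(L_{s,t})\,\alpha(ds)\,\beta(dt).\tag{10}$$
Hence $\|FG\|\le\|F\|\,\|G\|$. So $\mathcal A$ is a commutative Banach algebra with unit $e_0=1$.

On $\mathbb S$ we have $\operatorname{Re}z^2\ge0$. Craig's formula extends to $\mathbb S$ by analytic continuation and continuity, and its integrand has modulus at most one there. For $r>0$ and $z\ne0$, the integrand equals one for at most countably many $\theta$. Therefore
$$|e_r(z)|\le1\ \text{ on }\mathbb S,\qquad \operatorname{Re}g_r(z)>0\ \text{ on }\mathbb S\setminus\{0\}\text{ for }r>0.\tag{11}$$
Each $F\in\mathcal A$ thus extends to a continuous function on $\mathbb S$ that is holomorphic in the interior. By the identity theorem, this extension respects products. We also write $F(\infty)=\lim_{v\to\infty}F(v)=\alpha(\{0\})$.

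**Lemma A.1** *If $F\in\mathcal A$ has no zero in $\mathbb S\cup\{\infty\}$, then $1/F\in\mathcal A$.*

**Proof** A character is a nonzero multiplicative linear functional. In a commutative unital Banach algebra, characters are continuous, and an element is invertible if and only if no character vanishes on it (Rudin, 1991, Theorems 10.7 and 11.5). It suffices to show that each character $\chi$ is evaluation at a point of $\mathbb S\cup\{\infty\}$.

Let $\mathcal I\cong L^1(0,\infty)$ consist of the elements whose measure has a density. By (10), $\mathcal I$ is an ideal, and $G^2\in\mathcal I$ whenever $G(\infty)=0$. If $\chi$ vanishes on $\mathcal I$, it vanishes on all such $G$, so it is evaluation at $\infty$. Assume from now on that it does not vanish on $\mathcal I$.

For $\lambda\ne0$ with $|\arg\lambda|<\pi/4$, let $p_\lambda(v)=e^{-\lambda v}$. Recall the classical integral
$$\int_0^\infty e^{-r^2v^2-\lambda^2/(4r^2)}dr=\frac{\sqrt\pi}{2v}\,e^{-\lambda v}.$$
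Together with (9), it shows that $p_\lambda\in\mathcal I$, with density $\frac{\lambda^2}{2r^3}e^{-\lambda^2/(4r^2)}$. Consequently
$$\|p_\lambda\|=|\lambda|^2/\operatorname{Re}\lambda^2,$$
which is constant along each ray from the origin.

The $p_\lambda$ with $\lambda>0$ span a dense subspace of $\mathcal I$. Indeed, a bounded function that annihilates their densities has zero Laplace transform in the variable $1/(4r^2)$, so it is zero almost everywhere.

It follows that $\varphi(\lambda)=\chi(p_\lambda)$ is not identically zero. It is holomorphic, because $\chi$ acts on $\mathcal I$ by integration against a bounded function. It also satisfies $\varphi(\lambda+\lambda')=\varphi(\lambda)\varphi(\lambda')$. Hence $\varphi(\lambda)=e^{-\lambda\zeta}$ for some $\zeta\in\mathbb C$.

Since $\varphi$ is bounded along each ray, $\operatorname{Re}(\lambda\zeta)\ge0$ whenever $|\arg\lambda|<\pi/4$. This means that $\zeta\in\mathbb S$. By density, $\chi$ is evaluation at $\zeta$ on $\mathcal I$. For any $G\in\mathcal A$ we have $Gp_1\in\mathcal I$, so $\chi(G)e^{-\zeta}=G(\zeta)e^{-\zeta}$. ∎

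An admissible curve vanishes at the origin, so Lemma A.1 does not apply to it directly. The next lemma lets us cancel that zero.

**Lemma A.2** *For $t>0$, the function $\tilde g_t(v)=(1+1/v)\,g_t(v)$ belongs to $\mathcal A$, and $\|\tilde g_t\|\le2+3t$.*

**Proof** Multiply the identities
$$\frac{g_t(v)}{v}=\frac2{\sqrt\pi}\int_0^te^{-a^2v^2}da,\qquad 1=\frac{2v}{\sqrt\pi}\int_0^\infty e^{-a'^2v^2}da',$$
and use polar coordinates in $(a,a')$. The result has the form (9), with
$$\alpha([0,r])=\frac{2r}{\sqrt\pi}\arcsin\min(1,t/r).$$
This function increases from $0$ to $\sqrt\pi\,t$ on $[0,t]$, and then decreases to $2t/\sqrt\pi$. Its total variation is $(2\sqrt\pi-2/\sqrt\pi)\,t<3t$. Adding $\|g_t\|=2$ proves the claim. ∎

### A.4 DUALITY AND SHARPNESS

**Lemma A.3** *Let $c,G:(0,\infty)\to[-1,1]$ be measurable, and let $K<\infty$. Suppose that the residual of the statistic $\frac12+\frac12\mathbb E_DG(V)$ is at most $K\sup_{r>0}|\tilde{\mathrm R}_{\rm Acc}(r)|$ in absolute value, for all lines and all $D,D'$ with reliability curve $c$. Then there is a signed measure $\nu$ on $(0,\infty]$ with $\|\nu\|\le K$ and*
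$$G(v)=c(v)\int g_r(v)\,\nu(dr)\qquad\text{for all }v>0.$$

**Proof** Let $\Delta\ne0$ be a finitely supported signed measure on $(0,\infty)$. It is a real multiple of $Q'-mQ$ for some probability measures $Q,Q'$ and some $m\ge0$. Choose $D$ and $D'$ with reliability curve $c$ under which $V$ has laws $Q$ and $Q'$. Take $b=(1-m)/2$. By (1), the hypothesis becomes
$$\Big|\int G\,d\Delta\Big|\le K\sup_r|\phi_\Delta(r)|,\qquad \phi_\Delta(r)=\int c\,g_r\,d\Delta.$$
The functions $\phi_\Delta$ form a linear subspace of $C_0((0,\infty])$. The inequality shows that $\phi_\Delta\mapsto\int G\,d\Delta$ is a well-defined functional of norm at most $K$. By the Hahn–Banach and Riesz theorems, it is integration against a measure $\nu$ with $\|\nu\|\le K$. Now take $\Delta=\delta_v$. ∎

The function $\int g_r\,\nu(dr)$ belongs to $\mathcal A$, and its measure equals $-\nu$ on $(0,\infty)$. It therefore determines $\nu$ on $(0,\infty)$.

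**Sharpness in Theorem 4.2** Suppose that $\mathrm R_{\rm Agr}\le K\,\mathrm R_{\rm Acc}$ whenever $\boldsymbol w^\star$ is correct. Fix $s,t\ge T$, and apply Lemma A.3 with $c=1$ and $G=g_sg_t$. By Lemma 4.1 and uniqueness, $\nu=\delta_s+\delta_t-\operatorname{law}(L_{s,t})$ on $(0,\infty)$. The last measure has a density, so $K\ge\|\nu\|\ge3$. ∎

**Threshold statistics** For continuous $c$, the function $G$ in Lemma A.3 must be continuous. Hence no finite $K$ exists for the statistic $\Pr_D(V>\tau)$ with $\tau>0$.

### A.5 PROOF OF THEOREM 5.1

We have $c=1-\int e_r\,\mu(dr)\in\mathcal A$. If $\mu\ge0$, then (11) gives $\operatorname{Re}c>0$ on $\mathbb S\setminus\{0\}$, so $c$ has no zero there.

**Part (a), the identity.** By Lemma A.2 and the moment condition on $\mu$, the function
$$\tilde c(v)=(1+1/v)\,c(v)=\int\tilde g_r(v)\,\mu(dr)$$
belongs to $\mathcal A$. On $\mathbb S\setminus\{0\}$ it equals $(1+1/z)c(z)$, which is nonzero. Moreover,
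$$\tilde c(0)=\frac2{\sqrt\pi}\int r\,d\mu>0,\qquad\tilde c(\infty)=1.$$
Lemma A.1 gives $1/\tilde c\in\mathcal A$. Therefore
$$F=\frac{g_sg_t}{c}=\tilde g_s\cdot g_t\cdot\frac1{\tilde c}\in\mathcal A,\qquad\|F\|\le2(2+3s)\,\|1/\tilde c\|.$$

Let $\alpha$ be the measure of $F$. It is real, by uniqueness. Its total mass is $F(0)=0$, and its atom at zero is $F(\infty)=1$. Let $\nu_{s,t}$ be the restriction of $-\alpha$ to $(0,\infty)$. Then $\nu_{s,t}$ has mass one, $\|F\|=1+\|\nu_{s,t}\|$, and
$$g_sg_t=c\int g_r\,\nu_{s,t}(dr).$$
Taking expectations and using (1) proves the identity.

**Part (a), the constant.** The identity implies $\kappa_c(s,t)\le\|\nu_{s,t}\|$. Lemma A.3 and uniqueness give the reverse inequality. The bound on $\|F\|$ gives $\|\nu_{s,t}\|\le C(1+s)$.

For the lower bound, first note that $\|\nu_{s,t}\|\ge1$. Next, $|c(v)|\le c_1v$ with $c_1=\frac2{\sqrt\pi}\int r\,d|\mu|$. Since $t\ge s$,
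$$\|\nu_{s,t}\|\ge|F(1/s)|\ge\operatorname{erf}(1)^2\,s/c_1.$$
Together these give $\|\nu_{s,t}\|\ge C^{-1}(1+s)$, after enlarging $C$.

**Part (a), the mass below $T$.** Write $F=g_sg_t+\int e_rF\,\mu(dr)$. The measure of $g_sg_t$ is carried by $\{0\}\cup[s,\infty)$. By (10), the measure of $e_rF$ is carried by $[r,\infty)$ and has norm at most $\|F\|$. Only the terms with $r<T$ can put mass on $(0,T)$. Hence $|\alpha|((0,T))\le\|F\|\,|\mu|((0,T))$.

**Part (b).** If $\kappa_c(s,t)<\infty$, Lemma A.3 gives $g_sg_t=cF$ for some $F\in\mathcal A$. This identity extends to $\mathbb S$. At a zero $\zeta\ne0$ of $c$ it gives $g_s(\zeta)g_t(\zeta)=0$, which contradicts (11).

**Part (c).** Substitute $c=\int g_r\,\mu(dr)$ into (1), and use that $\mu$ has mass one. ∎

**The example in §5** For $c(v)=v(v^2-2v+2)/(1+v)^3$, the function $1-c$ is a linear combination of $(1+v)^{-j}$ for $j=1,2,3$. Each of these is a gamma mixture of the functions $p_\lambda$ with $\lambda>0$. The measure of $p_\lambda$ is a probability measure with finite mean proportional to $\lambda$. Since also $0\le c\le1$, $c(0)=0$ and $c'(0)=2$, the curve is admissible.

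### A.6 PROOF OF PROPOSITION 4.4

Write $\boldsymbol\epsilon_i=\Gamma^{1/2}\boldsymbol z_i$, with $\boldsymbol z_1,\boldsymbol z_2$ independent and standard normal. The indicator of agreement at $\boldsymbol x$ is a function of $\langle\boldsymbol z_1,\hat{\boldsymbol x}\rangle$ and $\langle\boldsymbol z_2,\hat{\boldsymbol x}\rangle$. Let $a_{jk}(\boldsymbol x)$ be its coefficients in the orthonormal Hermite basis. An indicator has variance at most $1/4$, so $\sum_{j+k\ge1}a_{jk}(\boldsymbol x)^2\le1/4$.

Hermite polynomials of degree $j$ in standard normals of correlation $\varrho$ have covariance $\varrho^j$, and different degrees are uncorrelated. With $\boldsymbol x'$ an independent copy of $\boldsymbol x$, the variance of the agreement is therefore
$$\sum_{j+k\ge1}\mathbb E\big[a_{jk}(\boldsymbol x)a_{jk}(\boldsymbol x')\langle\hat{\boldsymbol x},\hat{\boldsymbol x}'\rangle^{j+k}\big]=\sum_{j+k\ge1}\big\|\mathbb E\big[a_{jk}(\boldsymbol x)\,\hat{\boldsymbol x}^{\otimes(j+k)}\big]\big\|^2.$$

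View a tensor $W$ of order $n\ge1$ and unit Frobenius norm as a linear map from $\mathbb R^d$ to tensors of order $n-1$. Then
$$\mathbb E\langle W,\hat{\boldsymbol x}^{\otimes n}\rangle^2\le\mathbb E\|W\hat{\boldsymbol x}\|^2\le\lambda_D.$$
By the Cauchy–Schwarz inequality, the term indexed by $(j,k)$ is at most $\lambda_D\,\mathbb E\,a_{jk}^2$. Summing gives $\lambda_D/4$. For accuracy, use the same argument with one Gaussian vector and coefficients that depend on $(\boldsymbol x,y)$. ∎

### A.7 PROOF OF THEOREM 6.1

The majority of $2k+1$ runs has mean prediction $\operatorname{sign}(\gamma)\,G_k(V)$, where $G_k(0)=0$ and $G_k(1)=1$. Differentiating the binomial tail gives
$$G_k'(v)=(2k+1)\binom{2k}{k}4^{-k}(1-v^2)^k.$$

Put $z=1-v^2$. For $j\ge1$, the derivative of $1-(1-v)^j$ in $v$ equals $j(1-\sqrt{1-z})^{j-1}$. This is a power series in $z$ with nonnegative coefficients. Integrating term by term,
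$$1-(1-v)^j=\sum_k\beta_{jk}G_k(v),\qquad\beta_{jk}\ge0.$$
Setting $v=1$ shows that $\sum_k\beta_{jk}=1$.

Since $h(0)=0$, we have $\sum_jh_j=1$. Thus $h=\sum_k\nu_kG_k$ with $\nu_k=\sum_jh_j\beta_{jk}$. These weights satisfy $\sum_k\nu_k=1$ and $\sum_k|\nu_k|\le\sum_j|h_j|$.

On either distribution, the $\nu$-weighted sum of the majority-vote accuracies is $\frac12+\frac12\mathbb E[c(V)h(V)]$. The residual of this sum is at most $\varepsilon\sum_j|h_j|$. The agreement is $\frac12+\frac12\mathbb EV^2$, which differs from the sum by at most $\frac12\sup_{0<v\le1}|v^2-c(v)h(v)|$. Combining these bounds on $D$ and $D'$ proves the theorem. ∎

### A.8 PROOF OF THEOREM 6.2

Consider a run-off in which one nominee receives each counted vote with probability $p\le\frac12$. It wins the race to $n$ votes with probability $W_n(p)=\Pr(\mathrm{Bin}(2n-1,p)\ge n)$, and
$$W_n'(p)=\frac n2\binom{2n}{n}\big(p(1-p)\big)^{n-1}.$$

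The generating function of the Catalan numbers gives, for $p\le\frac12$,
$$\sum_{n\ge0}\frac1{n+1}\binom{2n}n\big(p(1-p)\big)^n=\frac1{1-p}.$$
Hence $\sum_{n\ge1}W_n'(p)/(n(n+1))=1/(2(1-p)^2)$. Integrating from zero,
$$\sum_{n\ge1}\frac{W_n(p)}{n(n+1)}=\frac{p}{2(1-p)}.\tag{12}$$

Fix $(\boldsymbol x,y)$, and draw the order $n$ with probability $1/(n(n+1))$. For $k\ne y$, the nominees are $\{y,k\}$ with probability $2\pi_y\pi_k$. If this probability is positive, then by (12) the label $y$ wins the run-off with probability
$$1-\frac{\pi_k}{2\pi_y}\quad\text{if }\pi_k\le\pi_y,\qquad\qquad\frac{\pi_y}{2\pi_k}\quad\text{if }\pi_k>\pi_y.$$

In all cases, this pair of nominees contributes
$$2\pi_y\pi_k-\pi_k^2+(\pi_k-\pi_y)_+^2$$
to the probability of a correct output. For $k=y$ the same expression equals $\pi_y^2$, the probability that both nominees are $y$. Summing over $k$, the output is correct with probability
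$$2\pi_y-\sum_k\pi_k^2+\sum_k(\pi_k-\pi_y)_+^2.$$

Taking expectations over $D$ proves (7). The accuracy weights in (7) sum to one, and their absolute values sum to three. This gives the residual bound. ∎
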